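\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\begin{abstract}
In this paper, we prove a converse to the bisimulation approach to opacity. Fix a deterministic plant with one initial state, finitely many inputs and outputs, and an arbitrary state space. Connect copies of it to a nondeterministic finite-state coordinator that may vary the number of plant steps between observations. We show that opacity of the resulting networks is decidable \emph{if and only if} the reachable part of the plant has a finite opacity-preserving bisimulation. This holds for initial-state, current-state, $K$-step, and infinite-step opacity. It remains true if one allows only two copies, or only copies that move together and never pause. Moreover, any decision procedure can be used to construct the finite abstraction. For continuous plants whose reachable states avoid the sensor thresholds, the undecidability persists on instances whose verdict is stable under small perturbations of the plant. Finally, we show that the equivalence fails for nondeterministic plants, and also when each observation corresponds to exactly one plant step.
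\end{abstract}

\title[A converse theorem for finite bisimulations]{Decidability of opacity over deterministic plants: A converse theorem for finite bisimulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A system is opaque if an intruder who watches its external behavior can never be certain that a secret state has occurred \cite{Maz}. Depending on which instants must be protected, one obtains initial-state, current-state, $K$-step, and infinite-step opacity. For finite-state systems all four are decidable by observer constructions; see \cite{SH,YL} and the survey \cite{Yin}.

For infinite-state systems the problem has been studied one model class at a time. It is undecidable for general transition systems \cite{BKMR}, timed automata \cite{Cas}, and labeled Petri nets \cite{TLSG}, and decidable for certain pushdown systems \cite{KH}. Such an undecidability theorem says that a class contains hard systems. It does not tell a designer whether the systems built around one given plant are hard.

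A general positive method was proposed by Zhang, Yin, and Zamani \cite{ZYZ}. They introduced opacity-preserving (bi)simulation relations for nondeterministic transition systems (NTSs), so that an infinite NTS with a suitable finite quotient can be verified on that quotient. Later work treats approximate opacity, using abstractions of incrementally stable systems \cite{YZL} or barrier certificates \cite{LZ}. Since finite quotients often do not exist, it is natural to ask whether a better method could decide exact opacity without them.

We show that, for networks built from a deterministic plant, no method can. A network consists of copies of the plant and a finite nondeterministic coordinator, which may represent controllers, schedulers, sensors, and finite-valued disturbances. The plant has one initial state and finite input and output sets. The coordinator chooses how many plant steps elapse between two observations, as happens with private or unobservable events in discrete-event systems. Theorem \ref{thm:main} states that, for each such plant separately, opacity of its networks is decidable exactly when the plant has a finite abstraction in the sense of \cite{ZYZ}. Nothing else is assumed about the dynamics.

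Intuitively, a plant without a finite abstraction has pairs of states that take arbitrarily long to tell apart. Two copies placed in such a pair form a timer. Opacity compares a secret run with non-secret runs that use the same timer, and this comparison can check a computation of a counter machine. The construction also shows that opacity can be undecidable on robust instances. This differs from safety, which on compact state spaces can be verified whenever it survives small perturbations \cite{Fra,AB}.

The closest earlier result is due to Zetzsche, Kuske, and Lohrey \cite{ZKL}; see also \cite{BKSZ}. They prove that rational transductions and Boolean operations generate the whole arithmetical hierarchy from any non-regular language. Their construction nests complementations, whereas opacity provides only a single language inclusion. Their idea of using inequivalent words as counter values underlies the last case of Proposition \ref{prop:lockstep}. Lemma \ref{lem:scan} is a standard device from weighted automata, cf.\ \cite{ABK}, and the proof of Lemma \ref{lem:pump} adapts the stabilization idea of \cite{Leu}.

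Section \ref{sec:pre} defines plants and networks. Section \ref{sec:main} proves the converse theorem, and Section \ref{sec:robust} treats robust instances. Section \ref{sec:sharp} shows that neither variable timing nor determinism can be dropped. Section \ref{sec:ex} applies the results to a first-order linear system, and Section \ref{sec:conc} closes with open questions.

\section{Preliminaries}\label{sec:pre}

Our notation is as follows:
\begin{itemize}
\item $\N=\{0,1,\dots\}$ and $m\N_+=\{m,2m,\dots\}$;
\item $[a,b]$ is an interval of integers, except in Section \ref{sec:ex};
\item $U^*$ is the set of words over $U$, $\epsilon$ is the empty word, and $|z|$ is the length of $z$.
\end{itemize}

Following \cite{ZYZ}, an NTS $\Sigma=(X,X_0,S,U,\to,Y,h)$ has states $X$, a nonempty set $X_0$ of initial states, secret states $S$, inputs $U$, transitions ${\to}\subseteq X\times U\times X$, and an output map $h:X\to Y$. Our systems are \emph{total}: each state has a successor under each input. Runs start in $X_0$. The \emph{trace} of a run consists of its input and output sequences.

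\begin{definition}[opacity]
Position $i$ of a run $x_0\dots x_n$ is \emph{protected} if some run $x_0'\dots x_n'$ with the same trace has $x_i'\notin S$. An NTS is initial-state (resp.\ current-state, $K$-step, infinite-step) opaque if, in every run, position $0$ (resp.\ position $n$, every position $i\ge n-K$, every position) is protected.
\end{definition}

An \emph{infinite-step opacity-preserving (InfSOP) bisimulation} is a relation between two NTSs that relates only states with equal outputs. In both directions it matches initial states, and transitions with the same input, pairing secret states with secret ones and non-secret states with non-secret ones. It preserves traces and all four notions of opacity \cite{ZYZ}. A \emph{finite abstraction} of $\Sigma$ is a finite NTS related to $\Sigma$ in this way.

\begin{definition}[plant]
A \emph{plant} is an NTS with finite nonempty $U$ and $Y$ in which the output of a state determines whether it is secret. It is \emph{deterministic} if it has one initial state, each state has exactly one successor under each input, and every state is reachable.
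\end{definition}

The outputs of a plant go to the coordinator, which decides what the intruder sees. The condition on secrecy can therefore be met by adding one output bit.

\begin{definition}[network]
A \emph{$k$-port automaton} has a finite state set $Q$, a nonempty set $Q_0$ of initial states, a finite input set $V$, and finitely many \emph{moves}
\[
(q,y,v,z,q')\in Q\times Y^k\times V\times(U^*)^k\times Q.
\]
Over a plant $\Sigma$, its configurations form $Q\times X^k$, and the initial ones form $Q_0\times X_0^k$. The \emph{view} of $(q,x)$ is $(q,y)$, where $y_j=h(x_j)$. There is a transition $(q,x)\xrightarrow{v}(q',x')$ if, for some move $(q,y,v,z,q')$ with this view, each word $z_j$ can lead $x_j$ to $x_j'$.

A \emph{coordinator} $C$ is a $k$-port automaton that has a move for every view and input, together with a set of secret views and an output map on views. Its configurations form an NTS, called the \emph{network} $C[\Sigma]$.

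An automaton is \emph{lockstep} if, in each move, the $k$ words have a common positive length. It is \emph{synchronous} if this length is always $1$.
\end{definition}

An \emph{acceptor} $\A$ is a $k$-port automaton with a set of accepting views. Its language $L_\Sigma(\A)\subseteq V^*$ consists of the words that can lead from an initial configuration to one with an accepting view. This language depends only on the traces of $\Sigma$. We use the following form of the familiar link between opacity and inclusion.

\begin{proposition}\label{prop:incl}
For each of the four notions, opacity of $C[\Sigma]$ and inclusion $L_\Sigma(\A)\subseteq L_\Sigma(\B)$ reduce to each other. The reductions depend on $\Sigma$ only through $U$ and $Y$. They preserve the number of ports and the properties of being lockstep or synchronous.
\end{proposition}

\begin{proof}
Every move added below feeds one fixed letter to each copy.

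Given $\A$ and $\B$, add a new input $\dashv$, and give each acceptor two absorbing states, \emph{mute} and \emph{alarm}. Every original state may move to mute on any input, and may move to alarm on $\dashv$ if the view is accepting. The output is $1$ at alarm and $0$ elsewhere. Let $C$ be the disjoint union, with exactly the side of $\A$ secret. No run changes sides, so each notion of opacity says that every trace of the first side is a trace of the second. Both sides have all traces with constant output $0$. In any other trace the output switches to $1$ at the first $\dashv$, and a side has this trace exactly when it accepts the preceding word.

Conversely, given $C$, encode a trace with one marked position as a word. Each letter records an output, whether its position is marked, and the next input, with $\dashv$ in the last letter. It is a regular condition that the mark lies at a position which must be protected. Let $\A$ (resp.\ $\B$) check this condition, simulate $C$, compare the outputs, and require a secret (resp.\ non-secret) view at the mark. Then inclusion is equivalent to opacity.
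\end{proof}

\section{A Converse Theorem for Finite Abstractions}\label{sec:main}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Fix a deterministic plant $\Sigma$ and one of the four notions of opacity. The following statements are equivalent.
\begin{enumerate}
\item $\Sigma$ has a finite abstraction.
\item Given a coordinator $C$, it is decidable whether $C[\Sigma]$ is opaque.
\item The same problem is decidable for coordinators with two ports.
\item The same problem is decidable for lockstep coordinators.
\end{enumerate}
When they hold, one algorithm, the same for all plants over the given alphabets, computes a finite abstraction from an oracle for any of these problems.
\end{theorem}

In this section, $x\cdot z$ is the state reached from $x$ under $z\in U^*$, and $X_t$ is the finite set of states reached in exactly $t$ steps. Put
\[
d(x,x')=\min\{|z| : h(x\cdot z)\ne h(x'\cdot z)\}\in\N\cup\{\infty\},
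\]
and write $x\approx x'$ if $d(x,x')=\infty$. The \emph{$H$-type} of $x$ is the map $z\mapsto h(x\cdot z)$ on words of length at most $H$. For each $H$ there are finitely many $H$-types. We need two elementary facts.

\begin{itemize}
\item[(F1)] $\Sigma$ has a finite abstraction if and only if $\approx$ has finitely many classes, and this holds if and only if the finite values of $d$ are bounded.
\item[(F2)] If $d(x,x')=n+1<\infty$, then $d(x\cdot u,x'\cdot u)=n$ for some $u\in U$.
\end{itemize}

Indeed, the quotient relation of $\approx$ is an InfSOP bisimulation. Conversely, a finite abstraction relates every state to some abstract state, and states related to the same one are equivalent. If the finite values of $d$ are at most $H$, the $H$-type determines the class. If there are finitely many classes, $d$ takes finitely many values. For (F2), take the first letter of a shortest separating word.

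\subsection{Counter machines}

A two-counter machine $M$ is a finite graph with distinct start and halt locations. Each edge is an instruction that increments, decrements, or tests for zero one of two counters, both initially $0$. Let $P_M$ be the regular set of paths from start to halt. Along such a path, the \emph{value} of a counter is the number of its increments minus the number of its decrements so far. The path is \emph{correct} if no value is negative and each zero test occurs at value $0$. The machine \emph{halts} if some path is correct. Halting is undecidable \cite{Min}.

A \emph{scan} of $w\in P_M$ chooses a counter and assigns a number in $\{-1,0,1\}$ to each instruction, in one of two ways:
\begin{itemize}
\item on some prefix it assigns minus the change of the counter, and elsewhere $0$;
\item on some factor immediately preceding a zero test of the counter it assigns the change of the counter, and elsewhere $0$.
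\end{itemize}
The sum of the numbers is the \emph{deviation}. A nondeterministic finite automaton can produce exactly the scans of $w$ while reading $w$.

\begin{lemma}\label{lem:scan}
If $w\in P_M$ is correct, all its scans have deviation in $[-|w|,0]$. Otherwise some scan has deviation exactly $1$.
\end{lemma}

\begin{proof}
On a correct path every deviation is minus a counter value. On an incorrect path, consider the first error. If a value becomes $-1$, use the prefix ending there. Otherwise a zero test occurs at a value $c\ge1$. The value was $c-1$ at some earlier time, and we use the factor starting there.
\end{proof}

\subsection{Networks with two copies}

\begin{proposition}\label{prop:two}
From $M$, $U$, and $Y$ one can compute two-port acceptors $\A_M$ and $\B_M$ with the following properties.
\begin{enumerate}
\item[(a)] If $M$ does not halt, then $L_\Sigma(\A_M)\subseteq L_\Sigma(\B_M)$ for every plant $\Sigma$, deterministic or not.
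\item[(b)] If $M$ halts, the inclusion fails for every deterministic plant without a finite abstraction.
\end{enumerate}
There are also lockstep acceptors that satisfy (a), and satisfy (b) whenever $d$ has unbounded finite values on $\bigcup_t X_t\times X_t$.
\end{proposition}

\begin{proof}
Both acceptors read words $\pi w$ with $\pi\in((U\cup\{\epsilon\})^2)^*$ and $w\in P_M$. On a letter $(u_1,u_2)$ of $\pi$ they feed $u_1$ to the first copy and $u_2$ to the second. While reading $w$, they feed the same nondeterministically chosen inputs to both copies. They accept if the two final outputs differ.

The acceptors differ only in timing. Acceptor $\A_M$ feeds three letters on the first instruction and two on each later one, which makes $2|w|+1$ letters. Acceptor $\B_M$ guesses a scan and feeds $2+e$ letters on an instruction to which the scan assigns $e$.

If $M$ does not halt, each $w\in P_M$ has a scan of deviation $1$. Using it, $\B_M$ can drive the copies along the same paths as any given run of $\A_M$. This proves (a).

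Let $w$ be correct. By (F1) and (F2) there are states with $d(x,x')=2|w|+1$. Choose $\pi$ leading the copies to $x$ and $x'$. Then $\A_M$ accepts $\pi w$. By Lemma \ref{lem:scan}, $\B_M$ feeds at most $2|w|$ letters after $\pi$, so it does not accept. This proves (b).

For the lockstep version, allow only letters of $U^2$ in $\pi$. Under the stated assumption, (F2) provides $x$ and $x'$ in a common set $X_t$.
\end{proof}

\subsection{Networks in lockstep}

Copies in lockstep always lie in the same set $X_t$. The preceding timer is therefore unavailable when inequivalent states reached at the same time are easy to separate. We show that in this case the plant carries aperiodic information about time itself.

Call $T\subseteq\N$ \emph{testable} if there are $r$, $H$, and a set of $r$-tuples of $H$-types such that $t\in T$ exactly when the types of some tuple in $X_t^r$ belong to that set. A lockstep acceptor can certify that the number of elapsed plant steps lies in $T$. It uses $r$ groups of $|U|^H$ copies and feeds the same guessed inputs to all members of a group. Then, on a suffix $\$^H$ of its input, it feeds the different words of $U^H$ to the members of each group, one letter per move, and records the outputs.

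\begin{lemma}\label{lem:time}
Let $\Sigma$ be a deterministic plant without a finite abstraction. Suppose that the finite values of $d$ on $\bigcup_tX_t\times X_t$ are at most $D$. Then one of the following holds.
\begin{enumerate}
\item[(i)] Some infinite testable set has unbounded gaps.
\item[(ii)] There are a sequence $\chi:\N\to\{0,1\}$ that is not ultimately periodic, testable sets $T_0,T_1$, and $t_0\in\N$ such that $t\in T_b\iff\chi(t)=b$ for all $t\ge t_0$ and $b\in\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Within $X_t$, the $D$-type of a state determines its class, and hence its $(D+1)$-type. Let $\theta_t$ be the set of $(D+1)$-types occurring in $X_t$.

Suppose that $\theta_{t+g}=\theta_t$ for some $g\ge1$ and all $t\ge t_1$. Let $t\ge t_1$, and let $x\in X_t$ and $x'\in X_{t+g}$ have the same $D$-type. The $(D+1)$-type of $x'$ lies in $\theta_t$, so it equals that of $x$. Thus $x\cdot u$ and $x'\cdot u$ again have the same $D$-type, and $x\approx x'$ by induction. Every $x'\in X_{t+g}$ has such an $x$, so every class meets $X_0\cup\dots\cup X_{t_1+g}$. This contradicts (F1). Hence there is a type $\gamma$ for which $\{t:\gamma\in\theta_t\}$ is not ultimately periodic.

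Let $r$ be the limit superior of the number of $D$-types in $X_t$. Choose $t_0$ so that this number is at most $r$ for $t\ge t_0$. The set $T$ of times at which it is at least $r$ is infinite and testable. If $T$ has unbounded gaps, (i) holds.

Otherwise there is $G$ such that every interval $[t,t+G]$ meets $T$. Call an $r$-tuple of states \emph{full} if, for some $e\in[0,G]$, the $e$-step successors of its members exhibit at least $r$ different $D$-types. Let $t\ge t_0$. A full tuple exists in $X_t^r$: choose $e$ with $t+e\in T$ and take ancestors of $r$ states of different $D$-types in $X_{t+e}$. For any full tuple in $X_t^r$, the $e$-step successors represent all classes in $X_{t+e}$. Its $G$-step successors therefore represent all classes in $X_{t+G}$.

The $(G+D+1)$-types of a tuple determine whether it is full and whether some $G$-step successor has type $\gamma$. So (ii) holds, with $\chi(t)=1$ exactly when $\gamma\in\theta_{t+G}$.
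\end{proof}

\begin{proposition}\label{prop:lockstep}
For a deterministic plant without a finite abstraction, inclusion between lockstep acceptors is undecidable.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:two} we may assume that Lemma \ref{lem:time} applies. In each of its cases we construct, from $M$, acceptors for which inclusion fails exactly when $M$ halts. The finite data supplied by the lemma do not depend on $M$.

\emph{Case (i).} Let $T$ be the testable set. The acceptors read words $\#^nw\$^H$ with $w\in P_M$. They spend one plant step on each $\#$, use the timing of $\A_M$ and $\B_M$ on $w$, and certify that the elapsed time lies in $T$. If $M$ does not halt, the second acceptor can always spend the same time as the first, so inclusion holds. If $w$ is correct, choose $t\in T$ with $t\ge2|w|+1$ and $T\cap[t-|w|-1,t-1]=\emptyset$. For $n=t-2|w|-1$, only the first acceptor accepts.

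\emph{Case (ii).} Let $\A$ ignore the plant outputs and accept all words $\#^nw'\$^H$ with $n\ge t_0$. Here $w'$ arises from some $w\in P_M$ by attaching a bit to each increment and decrement, and inserting letters $+$ and $-$ anywhere. Put $N=2(n+|w'|)$. For an occurrence $\sigma$ of an instruction, let $s(\sigma)$ be the number of letters $+$ before it minus the number of letters $-$ before it. Let $c(\sigma)$ be the value of its counter, taken after $\sigma$ if $\sigma$ is an increment and before $\sigma$ otherwise.

For each increment or decrement $\sigma$, with bit $b$, consider the conditions
\begin{align}
\chi(N+s(\sigma))&=b,\label{eq:1}\\
\chi(N+s(\sigma)+c(\sigma))&=1-b,\label{eq:2}\\
\chi(N+s(\sigma)+c(\tau))&=b\quad\text{for each zero test }\tau.\label{eq:3}
\end{align}
Acceptor $\B$ guesses one instance of these conditions and spends as many plant steps as the argument of $\chi$ indicates. This takes one, two, or three steps per letter, because no letter affects both $s$ and $c$. In particular, the argument is at least $t_0$. Using $T_0$ or $T_1$, the acceptor then certifies that the instance is false. Thus inclusion fails exactly when some word accepted by $\A$ satisfies all the conditions.

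Suppose that a word satisfies them. By \eqref{eq:1} and \eqref{eq:2}, no decrement occurs at value $0$, so no value is negative. If a zero test $\tau$ had $c(\tau)>0$, some earlier increment $\sigma$ would have $c(\sigma)=c(\tau)$, contradicting \eqref{eq:2} and \eqref{eq:3}. Hence $w$ is correct.

Conversely, let $w$ be correct with all values at most $m$, where $m\ge1$. Since $\chi$ is not ultimately periodic, $\chi(t)\ne\chi(t+m!)$ for arbitrarily large $t$. For such $t$ and each $c\in[1,m]$, stepping from $t$ to $t+m!$ in increments of $c$ gives $a_c\in[t,t+m!]$ with $\chi(a_c)\ne\chi(a_c+c)$. Let $N$ be the even member of $\{t-1,t\}$. For each increment or decrement $\sigma$ we have $c(\sigma)\in[1,m]$. Attach to it the bit $\chi(a_{c(\sigma)})$, and insert signs so that $s(\sigma)=a_{c(\sigma)}-N$. This can be done with $|w'|\le(m!+2)|w|$. For large $t$ we may therefore take $n=N/2-|w'|\ge t_0$. Conditions \eqref{eq:1} and \eqref{eq:2} hold by construction, and \eqref{eq:3} holds because $c(\tau)=0$.
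\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under (1), we may replace the plant in every acceptor by its finite abstraction. Acceptors then become finite automata, so (2) follows from Proposition \ref{prop:incl}. Clearly (2) implies (3) and (4). By Propositions \ref{prop:incl}, \ref{prop:two}, and \ref{prop:lockstep}, each of (3) and (4) implies (1).

To compute an abstraction, enumerate the finite deterministic plants $\Sigma'$ with the same inputs, outputs, and secret outputs. Ask whether every trace of $\Sigma$ is a trace of $\Sigma'$. This is an inclusion between synchronous two-port acceptors, so each of the oracles can answer it. By determinism, a positive answer means that both plants respond identically to all inputs. Relating the states reached under the same word then gives an InfSOP bisimulation. The search ends because the quotient by $\approx$ is a candidate.
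\end{proof}

\section{Undecidability on Robust Instances}\label{sec:robust}

Consider a system $x(t+1)=f(x(t),u(t))$, $y(t)=h(x(t))$ on $X\subseteq\R^n$, with initial state $x_0$ and finite $U$ and $Y$. Let $\Sigma$ be its reachable part. An \emph{$\varepsilon$-perturbation} is any plant on $X$, with the same alphabets, such that:
\begin{itemize}
\item every initial state is within $\varepsilon$ of $x_0$;
\item every $u$-successor of $x$ is within $\varepsilon$ of $f(x,u)$;
\item the output at $x$ equals $h(x')$ for some $x'$ within $\varepsilon$ of $x$.
\end{itemize}
This covers modeling errors and bounded disturbances. Call a coordinator $C$ \emph{robust} if, for some $\varepsilon>0$, its networks over all $\varepsilon$-perturbations have the same opacity verdict.

\begin{theorem}\label{thm:robust}
Suppose that $f$ is continuous in $x$, that $h$ is constant near each reachable state, and that $\Sigma$ has no finite abstraction. For each of the four notions, no algorithm halts with the correct verdict for $C[\Sigma]$ on every robust two-port coordinator $C$.
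\end{theorem}

\begin{proof}
It suffices to show that the coordinator obtained from $\A_M$ and $\B_M$ is robust for every $M$. If $M$ does not halt, its network is opaque over every plant by Proposition \ref{prop:two}(a). If $M$ halts, fix a word in $L_\Sigma(\A_M)\setminus L_\Sigma(\B_M)$. On this word the acceptors feed each copy at most $\ell$ letters, for some $\ell$. By continuity and the assumption on $h$, all sufficiently small perturbations have the same traces as $\Sigma$ up to length $\ell$. The same word therefore violates inclusion for all of them.
\end{proof}

\section{Necessity of the Assumptions}\label{sec:sharp}

\subsection{Variable timing}

\begin{proposition}
There is a deterministic plant without a finite abstraction for which all four notions of opacity are decidable for synchronous coordinators.
\end{proposition}

\begin{proof}
Let the plant ignore its input and output $1$ exactly when the elapsed time is a power of two. This sequence is not ultimately periodic, so there is no finite abstraction. In a synchronous acceptor, each copy has made $t$ steps after $t$ moves. Inclusion is therefore expressible in the monadic second-order theory of $(\N,<)$ with a predicate for the powers of two. This theory is decidable \cite{ER}.
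\end{proof}

\subsection{Determinism}

\begin{theorem}\label{thm:nondet}
There is a computable nondeterministic plant whose traces are not those of any finite NTS, yet for which all four notions of opacity are decidable for all coordinators, with any number of ports.
\end{theorem}

We first prove a pumping lemma. Let $\Gamma$ be a finite alphabet. Suppose that each letter carries a finite set of edges, with integer weights, from one copy of $[1,n]$ to the next. A word then defines a layered graph, and a \emph{thread} is a path through all its layers. The weight of a path is the sum of its edge weights. A path is \emph{$b$-narrow} if all its prefixes have weight in $[-b,b]$. A word is \emph{$p$-flat} if its nodes can be given potentials in $\Z/p\Z$ so that each edge weight is congruent to the potential of its target minus that of its source.

\begin{lemma}\label{lem:pump}
For every regular $R\subseteq\Gamma^*$ there is $B$ with the following property. If $p>2B$ and $R$ contains a nonempty $p$-flat word with no $B$-narrow thread of weight $0$, then $R$ contains a word with no thread of weight $0$.
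\end{lemma}

\begin{proof}
Fix a complete deterministic automaton for $R$, with state set $Q_R$. An \emph{element} $A$ consists of a map $\nu_A:Q_R\to Q_R$ and an $n\times n$ matrix of finite sets $A_{il}\subseteq\Z$. Products compose the maps from left to right and satisfy $(AA')_{il}=\bigcup_j(A_{ij}+A'_{jl})$. The norm $\|A\|$ is the largest absolute value in the matrix, or $0$ if all entries are empty. A word $w$ has an element $[w]$, given by its action on $Q_R$ and its thread weights.

Let $\Omega$ be the disjoint union of $Q_R$ and the power set of $[1,n]$. The \emph{shape} of $A$ is the map on $\Omega$ that acts as $\nu_A$ on $Q_R$ and sends $I$ to $\{l:A_{il}\ne\emptyset\text{ for some }i\in I\}$. The \emph{rank} of $A$ is the size of the image of its shape. Shapes compose under products, so the rank of a product is at most that of each factor.

Call $A$ \emph{realizable} if for every $J$ there is a word $w$ with $\nu_{[w]}=\nu_A$ and $[w]_{il}\cap[-J,J]\subseteq A_{il}$ for all $i,l$. If $A$ and $A'$ are realizable, so is $AA'$. To see this, choose $w$ for $A$ with bound $J+\|A'\|$, and then $w'$ for $A'$ with bound $J+\|[w]\|$. If a thread of $ww'$ has weight in $[-J,J]$, the weight of its second part lies in $A'$, and hence that of its first part lies in $A$.

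A \emph{$b$-summary} of $w$ is a realizable $A$ such that $\nu_A=\nu_{[w]}$ and each number in $A_{il}$ is the weight of a $b$-narrow thread of $w$ from $i$ to $l$.

\emph{Claim.} For all $r\ge0$ and $b\ge1$ there is $B(r,b)$ such that, for $p>2B(r,b)$, every nonempty $p$-flat word that is cut into factors having $b$-summaries of rank at most $r$ has a $B(r,b)$-summary.

The claim implies the lemma. Apply it to the factorization into letters, with $r=|\Omega|$ and $b$ bounding the edge weights. The resulting summary does not contain $0$, and we realize it with $J=0$.

We prove the claim by induction on $r$. It is vacuous for $r=0$. For $r\ge1$, let $N$ be the number of triples consisting of an element of norm at most $b$, a map on $\Omega$, and an index in $[1,n]$. Put $b'=(N+2)b$ and $B(r,b)=\max\{b',B(r-1,2b')\}$.

Group the given summaries into blocks from left to right. Close a block as soon as its product has rank less than $r$, or some consecutive subproduct has norm greater than $Nb$. All subproducts within a block then have norm at most $(N+1)b$. Hence the product of each block, including a possible unclosed last one, is a $b'$-summary.

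We show that each closed block has a $b'$-summary of rank less than $r$. Suppose that its product has rank $r$. Then all its subproducts have rank $r$, and one of them, say $A_1\cdots A_e$, has norm greater than $Nb$. Choose $a_u\in(A_u)_{i_{u-1}i_u}$ with $|a_1+\dots+a_e|>Nb$. The nonempty partial sums take more than $N$ values. So there are $s<t$ such that
\[
A_s=A_t=:A,\qquad i_s=i_t,\qquad a_{s+1}+\dots+a_t\ne0,
\]
and $A_1\cdots A_s$ and $A_1\cdots A_t$ have the same shape. The shape of $A_{s+1}\cdots A_t$ thus fixes pointwise the image of the shape of $A_1\cdots A_s$. As the ranks agree, this is the image of the shape of $A$. With $E=A_s\cdots A_{t-1}$, it follows that $EA$ and $A$ have the same shape.

Let $\pi_{u-1}$ and $\pi_u$ be the potentials at the two ends of the factor summarized by $A_u$. Let $\delta(l)$ be the integer representing $\pi_t(l)-\pi_s(l)$ with $-p/2<\delta(l)\le p/2$. If $x\in(EA)_{il}$ and $y\in A_{il}$, then $x-y\equiv\delta(l)\pmod p$ and $|x-y|\le b'<p/2$. Hence $(EA)_{il}=A_{il}+\delta(l)$, and by induction
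\[
(E^gA)_{il}=A_{il}+g\,\delta(l)\qquad(g\ge0).
\]
Obtain $A^\circ$ from $A$ by emptying all columns with $\delta(l)\ne0$. Taking $g$ large shows that $A^\circ$ is realizable. It is entrywise contained in $EA$ and has the same map $\nu$.

Since $A$ occurs at both $s$ and $t$, a nonempty entry $A_{il}$ forces $\delta(l)\equiv\pi_{t-1}(i)-\pi_{s-1}(i)$. Each row of $A$ is therefore kept entirely or emptied entirely. So the image of the shape of $A^\circ$ is contained in that of $A$. The containment is strict: the support of row $i_{s-1}$ of $A$ contains $i_s$, and this column is emptied because $\delta(i_s)=a_{s+1}+\dots+a_t\ne0$. Replacing $EA$ by $A^\circ$ in the block product gives the required summary.

If there is no closed block, we already have a $b'$-summary of the word. Otherwise, join the unclosed block, if any, to its predecessor. All factors now have $2b'$-summaries of rank at most $r-1$, and the induction hypothesis applies.
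\end{proof}

For a set $Z$ of positive integers, define a plant $\Sigma_Z$ with states $\N\cup\{\mathrm{yes},\mathrm{no}\}$, initial state $0$, and no secret states. Input \emph{tick} leads from $n$ to $n+1$. Input \emph{ask} leads from $n$ to no, and also to yes if $n\notin Z$. The states yes and no are absorbing and output their names. All other states output $0$.

A \emph{counting automaton} is a nondeterministic finite automaton whose transitions read one letter and carry a vector in $\N^k$. The \emph{counts} $n_1(\alpha),\dots,n_k(\alpha)$ of a run $\alpha$ are the coordinates of the sum of its vectors. Let $L_Z(\A)$ be the set of words having an accepting run with no count in $Z$. Each acceptor over $\Sigma_Z$ translates into an equivalent counting automaton that does not depend on $Z$. This automaton guesses which copies will answer yes, simulates the outputs, and counts the ticks those copies receive before being asked. The other counts remain $0$.

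We build $Z$ by finite extensions. A \emph{condition} is a pair $(F,m)$ with $m\ge2$ and $F\subseteq[1,m-1]$. A set $Z$ \emph{obeys} it if $F\subseteq Z\subseteq F\cup m\N_+$. A condition $(F',m')$ \emph{refines} $(F,m)$ if $m$ divides $m'$ and $F'$ obeys $(F,m)$.

\begin{proposition}\label{prop:force}
From a condition $(F,m)$ and counting automata $\A,\B$ with $k$ counts, one can compute a refinement and an answer to ``$L_Z(\A)\subseteq L_Z(\B)$?'' that is correct for every $Z$ obeying the refinement.
\end{proposition}

\begin{proof}
By storing counts up to $m$ in the state, discard all accepting runs with a count in $F$. An \emph{$m$-witness} is an accepting run $\alpha$ of $\A$ such that every accepting run $\beta$ of $\B$ on the same word has a coordinate $j$ with
\[
n_j(\beta)\in m\N_+\quad\text{and}\quad n_j(\beta)\ne n_i(\alpha)\text{ for all }i.
\]
A \emph{weak $p$-witness} is defined likewise with $p$ in place of $m$, except that the inequality for $i$ is waived if the running difference of these two counts ever has absolute value at least $p/2$.

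For given $\alpha$, the weak requirement on coordinate $j$ is checked by a deterministic \emph{monitor}. It stores the count of $\beta$ modulo $p$, a bit recording whether that count is positive, and $k$ bits recording the waivers. Until a waiver occurs, the running difference is determined by the residues of the two counts. Call a final monitor state \emph{good} if the requirement holds. As the counts of $\alpha$ are needed only modulo $p$, the weak $p$-witnesses form an effectively regular language.

Search in parallel for an $m$-witness and for a multiple $p$ of $m$ with no weak $p$-witness. If an $m$-witness $\alpha$ is found, add to $F$ the chosen count $n_j(\beta)$ of each of the finitely many runs $\beta$. Take a multiple $m'$ of $m$ larger than these numbers and all counts of $\alpha$. Inclusion fails for every $Z$ obeying the resulting condition. If $p$ is found, inclusion holds for every $Z$ obeying $(F,p)$, since a violation would give a weak $p$-witness.

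To prove termination, we show that a weak $p$-witness $\alpha$, for a sufficiently large multiple $p$ of $m$, yields an $m$-witness. If $\alpha$ has length zero, it already is one. Otherwise we proceed in two steps.

\emph{Step 1: a graph whose width does not depend on $p$.} A \emph{record} is a partial map from coordinates to monitor states. Call it \emph{safe at $(t,q)$} if, along every accepting continuation of $\B$ from state $q$ on the input remaining at time $t$, some monitor of the record ends in a good state.

At most $c=(k2^{k+1})^k$ safe records at $(t,q)$ are minimal under restriction. Indeed, start from the empty record. While the current record is unsafe, fix a continuation showing this. Every safe extension has an additional entry that ends in a good state along this continuation. The continuation determines the residue for each coordinate, so there are at most $k2^{k+1}$ such entries. Branching over them gives a tree of depth at most $k$ whose leaves include all minimal safe records.

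At time $t$, take a node $(q,j,\mu)$ whenever some minimal safe record at $(t,q)$ has value $\mu$ at $j$. Join nodes with the same $j$ at consecutive times by edges, labeled with transitions of $\B$ on the current letter, according to the monitor updates. Keep only edges lying on a full-length path from an initial state of $\B$ with the initial monitor state to an accepting state with a good monitor state.

Every accepting run $\beta$ labels such a path. The record of all initial monitor states is safe, because $\alpha$ is a weak witness. Restrict it to a minimal safe record, update it along the next transition of $\beta$, which preserves safety, and repeat. The last record has a good coordinate $j$. This coordinate was present throughout, and it supplies the path.

\emph{Step 2: pumping.} For each $(t,q,j)$, rename the values $\mu$ by numbers in $[1,c]$. Encode each layer by a letter consisting of its labeled edges and the corresponding transition of $\alpha$. The alphabet $\Gamma$ of all possible letters does not depend on $p$ or $\alpha$.

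Let $R\subseteq\Gamma^*$ consist of the words with the following two properties. Their $\A$-transitions form an accepting run. Each accepting run $\beta$ of $\B$ on the same input labels a full-length path, in a coordinate $j$ with $n_j(\beta)\in m\N_+$. This language is regular by closure under projection and complement. It does not depend on $p$, and it contains our encoded word.

Take $k$ disjoint copies of each layer. In copy $i$, give an edge in coordinate $j$ the weight equal to the $j$th entry of its $\B$-vector minus the $i$th entry of the $\A$-vector. Our word is $p$-flat: as potential, use the monitor residue minus the running $i$th count of $\alpha$. Every thread ends in a good monitor state, so it has nonzero weight or a prefix of weight at least $p/2$ in absolute value. For large $p$, Lemma \ref{lem:pump} gives a word of $R$ with no thread of weight $0$. Its run of $\A$ is an $m$-witness.
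\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nondet}]
Enumerate all pairs of counting automata with a common alphabet and a common $k$. Start from $(\emptyset,2)$. For each pair in turn, apply Proposition \ref{prop:force}, and then replace the resulting condition $(F,m)$ by $(F\cup\{m\},2m)$. Let $Z$ be the union of all sets $F$. It obeys every condition in the sequence.

The moduli tend to infinity, so $Z$ is computable. It is infinite and its gaps tend to infinity, so it is not ultimately periodic. Hence the traces of $\Sigma_Z$ are not regular. To decide an inclusion, run the construction until that pair is reached and return the recorded answer. Proposition \ref{prop:incl} then decides opacity.
\end{proof}

\section{Example}\label{sec:ex}

Consider a first-order lag with a binary input and a one-bit sensor:
\[
x(t+1)=\lambda x(t)+(1-\lambda)u(t),\qquad x(0)=0,\qquad u(t)\in\{0,1\},
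\]
where $\lambda\in(0,1)$ is rational and the output is $1$ exactly when $x(t)\ge1/2$. We claim that opacity of its networks is decidable if and only if $\lambda\le1/2$.

If $\lambda\le1/2$, each output after the first equals the previous input. So the plant has a two-state abstraction.

Let $\lambda>1/2$. The images $[0,\lambda]$ and $[1-\lambda,1]$ cover $[0,1]$, so the reachable states are dense in $[0,1]$. Put $\xi_0=1/2$ and
\[
\xi_{n+1}=\begin{cases}\xi_n/\lambda&\text{if }\xi_n\le1/2,\\(\xi_n-1+\lambda)/\lambda&\text{otherwise.}\end{cases}
\]
All these points lie in $(0,1)$. The reduced numerator of $\lambda$ is at least $2$; let $p$ be a prime dividing it. The $p$-adic valuation of $\xi_1$ is negative, and it decreases strictly at each later step. Thus the points are distinct.

For each $n$, some input word acts as an increasing affine map taking $\xi_n$ to $1/2$. Reachable states on opposite sides of $\xi_n$ are therefore inequivalent. By density there are infinitely many classes. Theorem \ref{thm:main} now gives undecidability of all four notions, both for two-copy networks and for lockstep networks.

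For $\lambda=2/3$, every reachable state has a power of $3$ as denominator and so differs from $1/2$. Theorem \ref{thm:robust} applies. Opacity over this single stable scalar plant is thus undecidable even for robust coordinators.

\section{Conclusion}\label{sec:conc}

We have shown that, for deterministic plants with finite alphabets and networks with variable timing, the finite abstractions of \cite{ZYZ} are necessary as well as sufficient for deciding opacity. Over such a plant without a finite abstraction, an exact algorithm must restrict the admissible coordinators. Under the continuity assumptions of Theorem \ref{thm:robust}, restricting them to robust ones is not enough.

Two questions remain. The first is whether one copy of the plant can replace the two copies in Theorem \ref{thm:main}. The second is which deterministic plants have decidable opacity for synchronous coordinators.

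\end{document}
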